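# Influence Functions are Importance Samples: Distributional Data Attribution for Non-Convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional training data attribution asks how the law of a trained model changes when examples are deleted. Existing justifications of influence functions (IFs) do not compare them with this law, and fixed-seed error bounds grow exponentially with training time on non-convex losses. We identify the retraining distribution of plain minibatch SGD, with no injected noise and with errors polynomial in training time. Besides smoothness, we assume only that minibatch noise is present in the directions in which training is unstable. The answer is an *importance sample*. Shift the trained model by an influence function built from a stable substitute for the Hessian, and give the run an explicit weight that pays for the substitution. The resulting first-order formula is additive over examples and accurate even for a single deletion. It shows that unweighted IFs are correct for measurements that forget the unstable phase of training, however chaotic that phase was. For other measurements they can fail at leading order: in a double well, deleting one of $N$ examples has an effect of order $N^{-1/2}$, while the IF shift is $N^{-1}$.

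## 1 Introduction

Training data attribution (TDA) predicts what a model would have been had some of its data been removed. Mlodozeniec et al. [1] argued that, since training is random, the object to predict is a distribution. Given samples from the law $\mu_{\mathcal D}$ of the trained model, one wants samples from the law $\mu_{\mathcal D\setminus S}$ after deleting a set $S$. They call this problem *distributional* TDA (d-TDA).

**Influence functions and retraining**. The authors of [1] propose to solve d-TDA by shifting each sample by its influence function [2]. They give two justifications. On runs that converge to a minimum, the derivative of the run with respect to an example's weight converges to the IF, up to flat directions. For Boltzmann distributions at zero temperature, the IF is the best small shift. Neither result bounds the distance from the shifted samples to the law produced by rerunning SGD.

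**Two obstacles**. First, nearby runs can separate exponentially fast. Guarantees for non-convex training therefore assume that they do not [7], take rapidly decaying steps [9], or inject Gaussian noise [10, 11]. The problem is visible in practice: differentiating through a full language model run can overflow, and clipping the derivative does not repair the predictions [8].

Second, the randomness of SGD is discrete. The usual tools for noisy unstable systems absorb a perturbation by translating the noise [12, 13, 14], and a list of minibatch indices cannot be translated. The exact likelihood ratio is no help either, because it vanishes on every run that draws a deleted example.

**Steering by resampling**. We pull the retrained run towards the original one by slightly changing the probabilities with which it draws the *remaining* examples. The two runs occasionally see different examples, and these swaps cancel the instability on average. A likelihood ratio then undoes the change of probabilities. The gap between the runs follows an influence function with modified curvature, and the likelihood ratio becomes its importance weight.

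**Core contributions**. (1) We prove that weighted IFs sample the true retraining distribution of non-convex SGD (Theorem 1). In particular, SGD is stable in distribution over polynomially long horizons (Corollary 1). (2) We obtain an additive first-order formula that remains accurate for leave-one-out (Theorem 2). (3) We identify the bias of unweighted IFs, give a measurable condition under which it is negligible, and show that it can dominate (Section 5).

## 2 Background

**Training and retraining**. Let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ be the example losses, and put

$$\mathcal L=\frac1N\sum_k\ell_k,\qquad H=\nabla^2\mathcal L,\qquad g_k=\nabla\ell_k-\nabla\mathcal L,\qquad \Sigma=\frac1N\sum_k g_kg_k^\top .$$

SGD with step size $\eta\in(0,1]$ and batch size $B$ runs

$$\theta_{t+1}=\theta_t-\frac\eta B\sum_{i=1}^B\nabla\ell_{I_{t,i}}(\theta_t),\qquad 0\le t<T. \tag{1}$$

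The indices $I_{t,i}$ are independent and uniform on $[N]$, and $\theta_0$ is independent of them with an arbitrary law. Retraining without $S\subset[N]$ draws the indices from $[N]\setminus S$ and changes nothing else. We write $\mathbb E$ and $\mathbb E_{\setminus S}$ for the two expectations.

The relevant scales are

$$\tau=\eta T\ge1\ \ \text{(training time)},\qquad \nu=\eta/B\ \ \text{(temperature)},\qquad \varepsilon=|S|/N\ \ \text{(deleted fraction)}.$$

Our bounds are informative when $\nu$ is small, because the steps are small or the batches are large.

**Comparing distributions**. Within a stable basin, SGD fluctuates on the scale $\sqrt\nu$. We test distributions at this resolution, using

$$\mathcal T=\{f\in C^2(\mathbb R^d):\ |f|\le1,\ \|\nabla f\|\le\nu^{-1/2},\ \|\nabla^2f\|\le\nu^{-1}\}.$$

This class detects both the probability of each basin and shifts within a basin. Up to normalisation, it contains the powers of any smooth bounded measurement with bounded derivatives. It therefore covers the mean and variance influences of [1].

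**Response**. The net gradient of the deleted examples is

$$\Delta(\theta)=\frac1N\sum_{k\in S}g_k(\theta).$$

Linearising the mean update in (1) gives the unrolled recursion $r_{t+1}=(I-\eta H(\theta_t))r_t+\eta\Delta(\theta_t)$ [4, 5]. At a nondegenerate minimum with $S=\{k\}$, its fixed point is the classical IF, $H^{-1}\nabla\ell_k/N$. The recursion expands whenever $H$ has an eigenvalue below $0$ or above $2/\eta$. In practice $H$ is replaced by a positive definite surrogate, such as a damped Gauss–Newton matrix [3].

## 3 Weighted Influence Functions

Call a point *reachable* if the run (1) on the full dataset can visit it. We assume the following for some $K\ge1$.

**A1**. Each $\ell_k$ is $C^3$, and its first three derivatives have operator norm at most $K$.

**A2**. There is a measurable matrix field $\Gamma$ such that, at reachable points, the *surrogate curvature* $M:=H+\Sigma\Gamma$ satisfies

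$$\|\Gamma\|\le K,\qquad \|I-\eta M\|\le1-\frac\eta K+\frac1T .$$

Throughout, $C$ denotes a quantity bounded by a fixed polynomial in $K$, with no other dependence on $d,N,B,\eta,T$. We write $a\lesssim b$ or $a=O(b)$ for $|a|\le Cb$. We always assume $\varepsilon\le1/C$ for a large enough $C$. Let $\delta$ be the supremum of $\|\Delta\|$ over reachable points, so that $\delta\le2K\varepsilon$.

**Assumptions**. A1 is also assumed in [1, Theorem 3]. A2 constrains the surrogate, and allows training itself to be unstable. It holds in the following cases.

1. *Nondegenerate gradient noise, arbitrary Hessian.* Suppose $\Sigma\succeq\sigma^2I$. Take any bounded symmetric $M$ with eigenvalues in $[1/K,\,2/\eta-1/K]$, and set $\Gamma=\Sigma^{-1}(M-H)$, enlarging $K$ if necessary. Saddles and eigenvalues of $H$ beyond $2/\eta$ are allowed. The surrogate may be a damped Gauss–Newton or K-FAC matrix, or $H$ with its eigenvalues clipped.
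2. *Degenerate gradient noise.* It suffices that $H+\gamma\Sigma$ has eigenvalues in the same interval for some $0\le\gamma\le K$. Noise is then needed only where the curvature is too small or negative.
3. *No damping.* If we only know $\|I-\eta M\|\le1$, take $K\ge\tau$. All bounds remain polynomial in $\tau$. This includes convex losses with $\eta H\preceq2I$, for which $\Gamma=0$.

We abbreviate $M_t=M(\theta_t)$, and similarly for other fields.

**Alg. 1. Weighted influence functions.**

1. Train on the full dataset using (1).
2. Compute the *shift*
$$r_0=0,\qquad r_{t+1}=(I-\eta M_t)r_t+\eta\Delta_t. \tag{2}$$
3. Compute the *weight* and its linearisation,
$$Z=\prod_{t,i}\Big(1-\big\langle\Gamma_tr_t,\,g_{I_{t,i}}(\theta_t)\big\rangle\Big),\qquad \beta=-\sum_{t,i}\big\langle\Gamma_tr_t,\,g_{I_{t,i}}(\theta_t)\big\rangle. \tag{3}$$
4. Return the model $\theta_T+r_T$ with weight $Z$.

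Both $r_T$ and $\beta$ are sums over $k\in S$ of their single-example versions $r_T^k$ and $\beta^k$. Wherever $M=H$ we take $\Gamma=0$, so the weight changes only while the Hessian is being replaced.

**Remark 1. (The shift is an influence function).** Let $\|I-\eta M_*\|\le1-\eta/K$. Suppose that during the last $T_0$ steps of a run, $\|M_t-M_*\|\le\omega$ and $\|\Delta_t-\Delta_*\|\le\omega\varepsilon$, where $\omega\le1$. Subtracting the fixed point from (2) and summing a geometric series gives

$$\|r_T-M_*^{-1}\Delta_*\|\lesssim\varepsilon\big(\omega+e^{-\eta T_0/K}\big).$$

So on a run that settles near a stable minimum, the clipped Hessian yields the classical IF. A damped Gauss–Newton surrogate yields the IF used in practice.

## 4 What do weighted influence functions sample?

We compare Alg. 1 with actual retraining in two regimes. Proofs are in Appendix A.

### 4.1 Perspective 1: an importance sampler for retraining

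**Theorem 1. (Weighted IFs sample the retraining distribution).** Assume A1–A2. Then $Z>0$, $\mathbb EZ=1$ and $\mathbb EZ^2\le\exp(C\tau\delta^2/\nu)$. For every $f\in\mathcal T$,

$$\Big|\mathbb E_{\setminus S}f(\theta_T)-\mathbb E\big[Zf(\theta_T+r_T)\big]\Big|\lesssim\sqrt\tau\left(\sqrt\varepsilon+\sqrt\nu+\frac{\varepsilon\delta}{\sqrt\nu}\right). \tag{4}$$

*Proof sketch*. Multiplying the probability of example $k$ by $1+\langle a,g_k\rangle$ adds $\Sigma a$ to the mean gradient. Taking $a=\Gamma e$, where $e$ is the gap between two runs, replaces $H$ by $M$ in the dynamics of $e$. Each swapped example causes a jump of order $\nu$, but swaps have probability $O(\varepsilon+\|e\|)$, so the gap stays small. Pinsker's inequality bounds the cost of the steering. ■

**Commentary on Theorem 1**. Take $\varepsilon=\sqrt{\nu/\tau}$ with $\tau\nu\le1$. The weights have bounded second moment and the error is $O((\tau\nu)^{1/4})$. The theorem therefore reaches times of order $1/\nu$, where a Grönwall argument reaches only $\log(1/\nu)$. For the same deletion, the exact likelihood ratio has second moment $(1-\varepsilon)^{-BT}\ge\exp\sqrt{\tau/\nu}$.

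The variance of $Z$ depends on $S$ only through its *net* gradient. Much larger sets can be handled when their gradients mostly cancel.

**Corollary 1. (Non-convex SGD is stable in distribution).** Assume A1–A2, and let $n_{\rm ep}=BT/N$ be the number of epochs. For every example $k$ and every $f\in\mathcal T$,

$$\big|\mathbb E_{\setminus\{k\}}f(\theta_T)-\mathbb Ef(\theta_T)\big|\lesssim\sqrt{n_{\rm ep}/N}+\sqrt{\tau\nu}.$$

### 4.2 Perspective 2: the exact first-order influence

The effect of a single example can be smaller than the error in (4). Resolving it requires an error proportional to the size of the deletion. The natural unit is

$$\kappa=\varepsilon/\sqrt\nu,$$

the size of the shift relative to the fluctuations of SGD.

**Theorem 2. (Linear response of SGD to deletion).** Assume A1–A2 and $\tau\le\nu^{-1/3}$. For $f\in\mathcal T$ define

$$\mathcal I_k(f)=\underbrace{\mathbb E\big[\nabla f(\theta_T)^\top r_T^k\big]}_{\text{influence function}}+\underbrace{\operatorname{Cov}\big(f(\theta_T),\beta^k\big)}_{\text{reweighting}} .$$

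Then

$$\Big|\mathbb E_{\setminus S}f(\theta_T)-\mathbb Ef(\theta_T)-\sum_{k\in S}\mathcal I_k(f)\Big|\lesssim\kappa\big(\tau\kappa+\tau^2\nu^{1/6}\big). \tag{5}$$

*Proof sketch*. For one deletion, the jumps caused by swaps can be as large as the signal, so we must use that they have mean zero. This requires regularity of the expected final measurement as a function of the current iterate. Its derivative may be exponentially large. However, the coupling shows that it is close to affine at the intermediate scale $\nu^{2/3}$. The slope at that scale barely changes when one minibatch index is replaced, which gives the cancellation. ■

**Commentary on Theorem 2**. The error is $o(\kappa)$ whenever $\tau\kappa\to0$ and $\tau^2\nu^{1/6}\to0$. In this regime deletions act additively on the distribution, as linear datamodels posit [17], with no additivity assumed for a fixed seed.

One run estimates $\sum_{k\in S}\mathcal I_k(f)$ without bias through $\nabla f(\theta_T)^\top r_T+f(\theta_T)\beta$, and this estimate has variance $O(\tau\kappa^2)$. Accuracy $a\kappa$ thus takes $O(\tau/a^2)$ runs. Independent retraining takes order $\operatorname{Var}(f)/(a\kappa)^2$ runs.

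**Key takeaways from Section 4**. An IF computed with a stable surrogate is a valid *proposal* for the retraining distribution, and (3) is its importance weight. Different surrogates divide the same true influence differently between shift and weight. To first order, the whole error of dropping the weight is $\operatorname{Cov}(f,\beta)$.

## 5 When can the weights be ignored?

**Measurements that forget the unstable phase**. It is suggested in [1] that IFs can solve the distributional task even when fixed-seed retraining ends in a different basin. Theorem 2 makes this precise.

**Corollary 2. (When unweighted IFs are correct).** In the setting of Theorem 2, fix a time $t_1\le T$. Let $s$ be the standard deviation of $\mathbb E[f(\theta_T)\mid\theta_{t_1}]$. Let $\tau_1=\eta\sum_{t_1\le t<T}\mathbb P(M_t\ne H_t)$ be the expected time after $t_1$ during which the Hessian is replaced. Then

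$$\Big|\mathbb E_{\setminus S}f(\theta_T)-\mathbb Ef(\theta_T)-\mathbb E\big[\nabla f(\theta_T)^\top r_T\big]\Big|\lesssim\kappa\big(s\sqrt\tau+\sqrt{\tau_1}+\tau\kappa+\tau^2\nu^{1/6}\big).$$

Use the clipped Hessian, and suppose that runs have entered stable basins by time $t_1$. Then $\tau_1$ is small, and $s$ measures how much the choice of basin matters to $f$. It can be estimated by branching several runs from each checkpoint. If the basins give nearly the same predictions, classical IFs are accurate regardless of earlier chaos. The basins need only agree to within $o(\tau^{-1/2})$, which can be far coarser than the effect $\kappa$ being predicted.

**Measurements that remember it**. Let $\psi:\mathbb R\to\mathbb R$ be smooth, odd and nondecreasing. Let it equal $2\theta$ on $[-2,2]$ and $5$ on $[3,7]$, with $\psi(\theta)-\theta$ constant for large $\theta$. Define a double well by $W'(\theta)=\theta-\psi(\theta)$. It has minima at $\pm5$, both of curvature one. For even $N$, take

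$$\ell_k(\theta)=W(\theta)-c_k\theta,\qquad\theta_0=0,\qquad\eta=1,\qquad B=N,\qquad T=3\lceil\log_2N\rceil.$$

Fix a smooth odd $f$ with $|f|\le1$ and $f=1$ on $[2,\infty)$.

**Proposition 1. (The weights and the noise are both needed).** As $N\to\infty$:

**(a)** Let half of the $c_k$ equal $1$ and the rest $-1$. Then A1–A2 hold with $K$ independent of $N$. Deleting one example with $c_k=1$ changes $\mathbb Ef(\theta_T)$ by $-(1+o(1))\sqrt{6/(\pi N)}$. The classical IF at either minimum is $-1/N$.

**(b)** Let $c_1=1$, $c_2=-1$, and all other $c_k=0$. Then A1 still holds with $K$ independent of $N$, but deleting example 2 changes $\mathbb Ef(\theta_T)$ from $0$ to $1-o(1)$.

In (a), the unweighted IF captures a vanishing fraction of the true leave-one-out effect, although the loss is quadratic around both minima. Part (a) also shows that the rate $N^{-1/2}$ in Corollary 1 is sharp up to a logarithm. Part (b) shows that smoothness alone gives no stability, even at logarithmic times.

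## 6 Conclusion

Influence functions sample the retraining distribution of non-convex SGD once each run is weighted. The weight accounts for the curvature that the surrogate discards, including the transfer of probability between basins.

The results have limits. They concern small $\eta/B$ and sampling with replacement, and we do not claim that the exponents are optimal. A2 fails if training expands strongly in a direction with no gradient noise, which can happen in overparameterised networks. When $\Sigma\succeq\sigma^2I$ we have $d\le K^2/\sigma^2$, so dimension enters polynomially through $K$. Finally, Alg. 1 uses full-dataset quantities at every step, and we have not tested it empirically.

## A Proofs

Write $A_t=I-\eta M_t$. By A2,

$$\|A_{t-1}\cdots A_s\|\le e^{1-\eta(t-s)/K},\qquad\text{and hence}\qquad\|r_t\|\lesssim\delta\lesssim\varepsilon. \tag{6}$$

Let $p'$ be the uniform law on $[N]\setminus S$, and let $\mathcal L',H',\Sigma'$ be the mean loss, Hessian and gradient covariance under $p'$. By A1,

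$$\nabla\mathcal L'=\nabla\mathcal L-\frac{\Delta}{1-\varepsilon},\qquad\|H'-H\|+\|\Sigma'-\Sigma\|\lesssim\varepsilon. \tag{7}$$

For scalar random variables, $\|\cdot\|_p$ is the $L^p$ norm.

### A.1 The steering coupling

We couple a base run $\theta_t$, which uses indices $I_{t,i}$, with a run $y_t$ that uses indices $J_{t,i}\notin S$. Both follow the update (1). The construction has a switch $\chi\in\{0,1\}$, a start time $t_0$ and an initial offset $w=y_{t_0}-\theta_{t_0}$. We use it in three cases. The numbers $\phi$ and $\pi$ will appear in the bounds.

| Case | $\chi$ | Start | $\phi$ | $\pi$ |
|---|---|---|---|---|
| W (weighted) | $1$ | $t_0=0$, $w=0$ | $\varepsilon\delta$ | $1$ |
| D (deletion) | $0$ | $t_0=0$, $w=0$ | $\varepsilon$ | $\min(1,\tau\varepsilon/\nu)$ |
| O (offset, with $S=\emptyset$) | $0$ | any $t_0$, any point reachable at time $t_0$, any $w$ | $0$ | $1$ |

Put $e_t=y_t-\theta_t-\chi r_t$ up to and including the first time $\zeta$ at which $\|e_t\|>c$. The threshold $c\le1/(4K^2)$ is chosen in Lemma A.2. Define

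$$h_t(k)=\mathbf 1_{t<\zeta}\,\big\langle\Gamma_te_t,\ \nabla\ell_k(\theta_t)-\nabla\mathcal L'(\theta_t)\big\rangle,$$

$$q_t(k)=p'(k)\big(1+h_t(k)\big),\qquad p_t(k)=\frac{1-\chi\langle\Gamma_tr_t,g_k(\theta_t)\rangle}N.$$

Both tilts are centred and at most $1/2$ in absolute value, so $p_t$ and $q_t$ are probability vectors. Given the past $\mathcal F_t$, draw the $B$ pairs $(I_{t,i},J_{t,i})$ independently from a maximal coupling of $p_t$ and $q_t$. Thus $\mathbb P(I=J=k\mid\mathcal F_t)=\min(p_t(k),q_t(k))$.

After $\zeta$, the runs continue without steering, and we extend $e$ by $e_{t+1}=A_te_t+(1-\chi)\eta\Delta_t$. Write $\mathbf E$ and $\mathbf P$ for the coupled process, and $\mathbf E_t$ for conditioning on $\mathcal F_t$.

Let

$$R=\prod_{t,i}\big(1+h_t(J_{t,i})\big)^{-1}.$$

Weighting by $R$ turns each conditional law $q_t$ into $p'$. Consequently

$$\mathbf ER=1,\qquad\mathbf E[Rf(y_T)]=\text{the mean of $f$ after SGD without $S$, started from }y_{t_0}. \tag{8}$$

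**Lemma A.1. (One step).** We have

$$e_{t+1}=A_te_t+(1-\chi)\eta\Delta_t+b_t+\sum_{i=1}^Bu_{t,i}. \tag{9}$$

Here $b_t$ is $\mathcal F_t$-measurable, $u_{t,i}$ depends only on $\mathcal F_t$ and the $i$th pair, and $\mathbf E_tu_{t,i}=0$. With constants independent of $c$,

$$\|b_t\|\lesssim\eta\big(\|e_t\|^2+\varepsilon\|e_t\|+\varepsilon\delta\big),\qquad\mathbf E_t\|u_{t,i}\|^j\lesssim\nu^j(\varepsilon+\|e_t\|)\quad(j=1,2). \tag{10}$$

Both $b_t$ and $u_{t,i}$ vanish for $t\ge\zeta$.

*Proof.* Let $t<\zeta$ and drop the time index. Put $z=y-\theta=e+\chi r$ and $v_i=\nabla\ell_{J_i}(y)-\nabla\ell_{I_i}(\theta)$. By (1) and (2),

$$e_{t+1}=e-\nu\sum_iv_i+\chi\eta(Mr-\Delta).$$

Taylor expansion at $\theta$ and (7) give

$$\begin{aligned}
\textstyle\sum_kp'(k)\nabla\ell_k(y)&=\nabla\mathcal L-\Delta+Hz+O(\|z\|^2+\varepsilon\|z\|+\varepsilon\delta),\\
\textstyle\sum_kp'(k)h(k)\nabla\ell_k(y)&=\Sigma\Gamma e+O(\varepsilon\|e\|+\|e\|\|z\|),\\
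\textstyle\sum_kp_t(k)\nabla\ell_k(\theta)&=\nabla\mathcal L-\chi\Sigma\Gamma r.
\end{aligned}$$

Add the first two lines, subtract the third and use (6). This yields

$$\mathbf E_tv_i=Mz-\Delta+O(\|e\|^2+\varepsilon\|e\|+\varepsilon\delta).$$

Setting $u_i=-\nu(v_i-\mathbf E_tv_i)$ gives (9) and the bound on $b_t$.

Next, $\|v_i\|\le K\|z\|+2K\mathbf 1_{I_i\ne J_i}$. The triangle inequality for total variation gives

$$\mathbf P(I_i\ne J_i\mid\mathcal F_t)\lesssim\varepsilon+\|e\|. \tag{11}$$

Since $\|z\|\lesssim\varepsilon+\|e\|\le2$, the bounds on $u_i$ follow. ■

**Lemma A.2. (The runs stay close).** Put

$$Q_2=\|w\|^2+\tau(\phi^2+\nu\varepsilon+\nu^2\pi),\qquad Q_1=\|w\|+\tau(\varepsilon+\nu\pi).$$

For a suitable $c\ge1/C$,

$$\mathbf E\|e_T\|^2+\eta\sum_t\mathbf E\|e_t\|^2+\mathbf P(\zeta\le T)\lesssim Q_2,\qquad\eta\sum_t\big(\varepsilon+\mathbf E\|e_t\|\big)\lesssim Q_1. \tag{12}$$

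*Proof.* Let $\alpha=\eta/(2K)\le1/2$. By (10), we can choose $c$ and the upper bound on $\varepsilon$, both inverse polynomial in $K$, so that $\|b_t\|\le\alpha\|e_t\|+C\eta\varepsilon\delta$. Then A2 gives

$$\|\mathbf E_te_{t+1}\|\le(1-\alpha)(1+2/T)\|e_t\|+C\eta\phi.$$

By convexity, the square of the right side is at most $(1-\alpha)(1+2/T)^2\|e_t\|^2+C\eta\phi^2$.

The $u_{t,i}$ are conditionally independent and $B\nu^2=\eta\nu$. Their total conditional variance is therefore at most

$$C\eta\nu(\varepsilon+\|e_t\|)\le\frac\alpha2\|e_t\|^2+C\eta\big(\nu\varepsilon+\nu^2\mathbf 1_{e_t\ne0}\big).$$

Together,

$$\mathbf E_t\|e_{t+1}\|^2\le\Big(1+\frac2T\Big)^2\Big(1-\frac\alpha2\Big)\|e_t\|^2+C\eta\big(\phi^2+\nu\varepsilon+\nu^2\mathbf 1_{e_t\ne0}\big). \tag{13}$$

We claim that $\mathbf P(e_t\ne0)\le\pi$. Only case D needs an argument. There, $e_t=0$ implies $q_t=p'$, which is at least $1/N$ off $S$. So $J_{t,i}=I_{t,i}$ unless $I_{t,i}\in S$. The runs thus agree until the base run draws a deleted example, and this has probability at most $\varepsilon BT=\tau\varepsilon/\nu$.

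Since $(1+2/T)^{2T}\le e^4$, iterating (13) gives

$$\mathbf E\|e_t\|^2\lesssim\|w\|^2e^{-\alpha(t-t_0)/2}+\phi^2+\nu\varepsilon+\nu^2\pi.$$

Summing proves the second-moment bounds. The first-moment bound follows from $\mathbf E\|e_t\|\le(\pi\,\mathbf E\|e_t\|^2)^{1/2}$ and $\phi\lesssim\varepsilon$.

Finally, drop the factor $1-\alpha/2$ from (13) and apply it to the stopped process. This gives $c^2\,\mathbf P(\zeta\le T)\le\mathbf E\|e_{T\wedge\zeta}\|^2\lesssim Q_2$. ■

### A.2 Proof of Theorem 1 and Corollary 1

By (6), each factor of $Z$ lies in $[1/2,3/2]$. It has conditional mean one and conditional second moment at most $1+C\delta^2$. There are $BT=\tau/\nu$ factors, which proves the claims about $Z$.

Use case W. The base indices have conditional law $p_t$, so

$$\mathbf Ef(\theta_T+r_T)=\mathbb E[Zf(\theta_T+r_T)].$$

By (8), $\mathbf E[Rf(y_T)]=\mathbb E_{\setminus S}f(\theta_T)$. Moreover, $y_T=\theta_T+r_T+e_T$ unless $\zeta<T$. The left side of (4) is therefore at most

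$$\|R-1\|_1+2\,\mathbf P(\zeta<T)+\nu^{-1/2}\,\mathbf E\|e_T\|.$$

For the first term, note that

$$\mathbf E_t\log\big(1+h_t(J_{t,i})\big)\le\mathbf E_th_t(J_{t,i})=\sum_kp'(k)h_t(k)^2\lesssim\|e_t\|^2.$$

Pinsker's inequality and (12) give $\|R-1\|_1^2\le2\,\mathbf E[-\log R]\lesssim Q_2/\nu$.

The total is $O(\sqrt{Q_2/\nu}+Q_2)$. Since the left side of (4) is at most $2$ and $\nu\le1$, it is $O(\sqrt{Q_2/\nu})$. Substituting $Q_2=\tau(\varepsilon^2\delta^2+\nu\varepsilon+\nu^2)$ proves (4).

For Corollary 1, combine $\|Z-1\|_1\le\min(2,\sqrt{\mathbb EZ^2-1})$ with (6) to get

$$\big|\mathbb E[Zf(\theta_T+r_T)]-\mathbb Ef(\theta_T)\big|\lesssim\delta\sqrt{\tau/\nu}.$$

Add (4), and use $\delta\lesssim\varepsilon$ and $\sqrt\varepsilon\le\varepsilon/\sqrt\nu+\sqrt\nu$. For $\varepsilon=1/N$ we have $\varepsilon\sqrt{\tau/\nu}=\sqrt{n_{\rm ep}/N}$. ■

### A.3 Proof of Theorem 2 and Corollary 2

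We now use cases D and O. In both, the base indices from time $t$ onwards are i.i.d. uniform and independent of $\mathcal F_t$. Also $\tau\varepsilon^2\le Q_2$.

Fix $f\in\mathcal T$. For an adapted sequence $n=(n_t)$, define

$$\beta(n)=-\sum_{t,i}\big\langle\Gamma_tn_t,g_{I_{t,i}}(\theta_t)\big\rangle,\qquad\mathcal J(n)=\nabla f(\theta_T)^\top n_T+f(\theta_T)\beta(n).$$

The summands of $\beta(n)$ are centred and orthogonal. Hence $\mathbf E\beta(n)=0$ and

$$\|\beta(n)\|_2^2+\|\mathcal J(n)\|_2^2\lesssim\frac1\nu\Big(\mathbf E\|n_T\|^2+\eta\sum_t\mathbf E\|n_t\|^2\Big). \tag{14}$$

In particular, $\mathbb E\mathcal J(r)=\sum_{k\in S}\mathcal I_k(f)$ and $\|\mathcal J(r)\|_2^2\lesssim\tau\kappa^2$.

For $\theta$ reachable at time $t$, define the vector $\lambda_t(\theta)$ by

$$\lambda_t(\theta)^\top w=\mathbb E[\mathcal J(n)\mid\theta_t=\theta],$$

where $n$ vanishes before time $t$, $n_t=w$, and $n_{s+1}=A_sn_s$ for $s\ge t$. By (6) and (14), $\|\lambda_t\|\lesssim\nu^{-1/2}$.

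Suppose that $n_{t+1}=A_tn_t+x_t$ for $t\ge t_0$, where $x_t$ is bounded and $\mathcal F_{t+1}$-measurable. By linearity and conditioning on $\mathcal F_{t+1}$,

$$\mathbf E\mathcal J(n)=\mathbf E\big[\lambda_{t_0}(\theta_{t_0})^\top n_{t_0}\big]+\sum_t\mathbf E\big[\lambda_{t+1}(\theta_{t+1})^\top x_t\big]. \tag{15}$$

**Lemma A.3. (Expansion).** In cases D and O,

$$\mathbf E[Rf(y_T)]-\mathbf Ef(\theta_T)=\mathbf E\big[\lambda_{t_0}(\theta_{t_0})^\top w\big]+\mathbf E\mathcal J(r)+\mathcal U+O(Q_2/\nu), \tag{16}$$

where $r=0$ in case O, and

$$\mathcal U=\sum_{t,i}\mathbf E\big[\lambda_{t+1}(\theta_{t+1})^\top u_{t,i}\big]\qquad\text{satisfies}\qquad|\mathcal U|\lesssim\sqrt{Q_1}.$$

*Proof.* We first linearise $R$. Recall that $|\log(1+h)-h|\le h^2$ for $|h|\le1/2$. For $t<\zeta$ and any one pair $(I,J)$, this and (7) give

$$\big|\log(1+h_t(J))-\langle\Gamma_te_t,g_I(\theta_t)\rangle\big|\lesssim\|e_t\|^2+\|e_t\|\mathbf 1_{I\ne J}+\varepsilon\|e_t\|.$$

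By (11), the conditional mean of the right side is $O(\|e_t\|^2+\varepsilon^2)$. Its expected sum over $t$ and $i$ is $O(Q_2/\nu)$.

The part of $\beta(e)$ with $t\ge\zeta$ has $L^2$ norm $O(\sqrt{Q_2/\nu})$, and it vanishes outside an event of probability $O(Q_2)$. Its $L^1$ norm is thus $O(Q_2/\nu)$. We conclude that $\|\log R-\beta(e)\|_1\lesssim Q_2/\nu$.

The variable $R-1-\log R$ is nonnegative. Its mean is $\mathbf E[\beta(e)-\log R]$, because $\mathbf ER=1$ and $\mathbf E\beta(e)=0$. Therefore

$$\|R-1-\beta(e)\|_1\lesssim Q_2/\nu.$$

So we may replace $R$ by $1+\beta(e)$ in $\mathbf E[Rf(y_T)]$. Replacing $y_T$ by $\theta_T+e_T$ then costs at most $2\,\mathbf E[(1+|\beta(e)|)\mathbf 1_{\zeta<T}]\lesssim Q_2/\nu$. Since $f\in\mathcal T$,

$$\big|(1+\beta(e))f(\theta_T+e_T)-f(\theta_T)-\mathcal J(e)\big|\le\frac{\|e_T\|^2}{2\nu}+\frac{|\beta(e)|\,\|e_T\|}{\sqrt\nu}.$$

By (12) and (14), the left side of (16) equals $\mathbf E\mathcal J(e)+O(Q_2/\nu)$.

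Apply (15) to (9). The inputs $\eta\Delta_t$ contribute $\mathbf E\mathcal J(r)$. The inputs $b_t$ contribute $O(Q_2/\sqrt\nu)$, by (10) and (12). The inputs $u_{t,i}$ contribute $\mathcal U$. This proves (16).

Finally, $\mathcal U=\mathbf E\mathcal J(n)$ for the sequence with $n_{t_0}=0$ and $n_{t+1}=A_tn_t+\sum_iu_{t,i}$. By orthogonality,

$$\mathbf E\|n_{t+1}\|^2\le(1-\eta/K+1/T)^2\,\mathbf E\|n_t\|^2+C\eta\nu(\varepsilon+\mathbf E\|e_t\|).$$

It follows that $\mathbf E\|n_T\|^2+\eta\sum_t\mathbf E\|n_t\|^2\lesssim\nu Q_1$. Now apply (14). ■

**Lemma A.4. (Regularity at an intermediate scale).** Let $\tau\le\nu^{-1/3}$. If $\theta$ and $\tilde\theta$ are reachable at time $t$ and $\|\theta-\tilde\theta\|\le2K\nu$, then

$$\|\lambda_t(\theta)-\lambda_t(\tilde\theta)\|\lesssim\nu^{-1/3}.$$

*Proof.* For any $x\in\mathbb R^d$, let $V_t(x)$ be the mean of $f(\theta_T)$ when SGD on the full dataset starts from $x$ at time $t$. Use case O with $\|w\|\le(2K+1)\nu^{2/3}$. Then $Q_2\lesssim\nu^{4/3}$ and $Q_1\lesssim\nu^{2/3}$, so (8) and Lemma A.3 give

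$$V_t(\theta+w)-V_t(\theta)=\lambda_t(\theta)^\top w+O(\nu^{1/3}). \tag{17}$$

The same holds at $\tilde\theta$.

Now let $\|w\|=\nu^{2/3}$, and evaluate $V_t(\tilde\theta+w)-V_t(\tilde\theta)$ in two ways. Expanding at $\tilde\theta$ gives $\lambda_t(\tilde\theta)^\top w+O(\nu^{1/3})$. Expanding at $\theta$, with the offsets $\tilde\theta-\theta+w$ and $\tilde\theta-\theta$, gives $\lambda_t(\theta)^\top w+O(\nu^{1/3})$. Subtract and maximise over $w$. ■

*Proof of Theorem 2.* Use case D, in which

$$Q_2\lesssim\tau\varepsilon^2+\tau^2\nu\varepsilon,\qquad Q_1\lesssim\tau^2\varepsilon.$$

By (8) and (16), the left side of (5) is at most $|\mathcal U|+CQ_2/\nu$. We need a better bound on $\mathcal U$.

Let $\theta_{t+1}^{(i)}$ be the iterate obtained by replacing $I_{t,i}$ with the index $1$. It is reachable, and lies within $2K\nu$ of $\theta_{t+1}$. Given $\mathcal F_t$, it is independent of the centred variable $u_{t,i}$. Lemma A.4, (10) and (12) now give

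$$|\mathcal U|=\Big|\sum_{t,i}\mathbf E\Big[\big(\lambda_{t+1}(\theta_{t+1})-\lambda_{t+1}(\theta_{t+1}^{(i)})\big)^\top u_{t,i}\Big]\Big|\lesssim\nu^{-1/3}\sum_{t,i}\mathbf E\|u_{t,i}\|\lesssim\nu^{-1/3}Q_1.$$

The total error is $O(\tau\varepsilon^2/\nu+\tau^2\varepsilon\nu^{-1/3})$, which is (5). ■

*Proof of Corollary 2.* It remains to bound $\mathbb E[f(\theta_T)\beta]$. Split $\beta=\beta_-+\beta_+$ into the terms with $t<t_1$ and those with $t\ge t_1$.

The variable $\beta_-$ is centred and is known at time $t_1$. By the Markov property and (14),

$$|\mathbb E[f(\theta_T)\beta_-]|=\big|\operatorname{Cov}\big(\mathbb E[f(\theta_T)\mid\theta_{t_1}],\beta_-\big)\big|\lesssim s\sqrt\tau\,\kappa.$$

By orthogonality and (6), $\|\beta_+\|_2^2\lesssim B\varepsilon^2\sum_{t\ge t_1}\mathbb P(\Gamma_t\ne0)\le\tau_1\kappa^2$. Since $|f|\le1$, the claim follows. ■

### A.4 Proof of Proposition 1

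The update is $\theta_{t+1}=\psi(\theta_t)+\bar c_t$, where $\bar c_t\in[-1,1]$ is the batch mean of the $c_k$. Compare it with the linear recursion $x_{t+1}=2x_t+\bar c_t$, $x_0=0$. The two agree until their absolute value first reaches $2$. Afterwards both keep their sign and have absolute value at least $2$. Hence

$$f(\theta_T)=f(x_T)=f(2^TX),\qquad X=\sum_{t<T}2^{-t-1}\bar c_t.$$

In both parts, $\mathbb Ef(\theta_T)=0$ by symmetry.

**(a)** Here $\Sigma=1$ and $H=1-\psi'$, so A2 holds with $M=1$ and $\Gamma=\psi'$. We have $\nu=1/N$ and $\tau=O(\log N)$, and $f\in\mathcal T$ for large $N$. At either minimum, $H^{-1}\nabla\ell_k/N=-c_k/N$.

First delete $\lfloor N^{1/4}\rfloor$ positive examples, so that $\kappa=\varepsilon\sqrt N\sim N^{-1/4}$. Under retraining, $X$ is a sum of independent terms bounded by $1/N$. It has mean $-(1+o(1))\varepsilon$ and variance $(1+o(1))/(3N)$.

By the Berry–Esseen theorem, a sum of independent terms bounded by $b$, with total variance $v$, has a distribution function within $O(b/\sqrt v)$ of the matching Gaussian. Also $f(2^TX)=\operatorname{sign}X$ unless $|X|\le2/N^2$. With $\Phi$ the standard normal distribution function,

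$$\mathbb E_{\setminus S}f(\theta_T)=2\Phi\big(-(1+o(1))\sqrt3\,\kappa\big)-1+O(N^{-1/2})=-(1+o(1))\sqrt{6/\pi}\;\kappa.$$

The error in Theorem 2 is $o(\kappa)$, and all positive examples have the same $\mathcal I_k(f)$. Dividing by $|S|$ gives $\mathcal I_k(f)=-(1+o(1))\sqrt{6/(\pi N)}$.

Now apply Theorem 2 again, with $S=\{k\}$. Its error is $O(N^{-2/3}\log^2N)=o(N^{-1/2})$, which proves the claim.

**(b)** Once example 2 is deleted, every $\bar c_t$ is nonnegative. With probability $1-o(1)$, example 1 is drawn within the first $\lceil\log_2N\rceil$ steps. At that point $x_t\ge1/N$. It at least doubles in each remaining step, so $x_T\ge2$ and $f(\theta_T)=1$. ■

## B Related Work

**Influence functions and unrolling**. IFs were brought to deep learning in [2] and scaled up with surrogate curvature in [3]. Bae et al. [15] interpret damped Gauss–Newton IFs through a proximal objective that differs from retraining. Theorems 1 and 2 relate them to retraining itself. Unrolled attribution is developed in [4, 6], and unrolling with surrogate curvature, as in (2), is the idea behind [5]. Gunn [7] proves deletion guarantees for a fixed seed, assuming that the Taylor coefficients of the training map decay. We make no such assumption, and predict distributions only.

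**Stability of non-convex training**. Hardt, Recht and Singer [9] couple runs with identical batches, and use steps of order $1/t$ in the non-convex case. Langevin dynamics admits polynomial bounds [10]. The time-uniform non-convex bounds of [11] either use injected noise or contain a term that does not vanish with $N$. A2 is related to the correlated negative curvature condition used to study saddle escape [16].

**Linear response in noisy systems**. Damping an unstable derivative and compensating with a likelihood ratio is an established idea for Gaussian noise. It appears in the work of Hairer and Mattingly [12], in the generalised couplings of Kulik and Scheutzow [13], and in Ni's path-kernel formula [14]. The formula for $\mathcal I_k$ is a minibatch analogue of theirs. Those arguments translate the noise or integrate by parts in it. The new steps here are the coupling for finitely supported noise and the regularity argument of Lemma A.4. To our knowledge, they give the first polynomial-horizon guarantees for IFs against actual retraining of unstable SGD without injected noise.
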